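\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Blinded Data Reveal:\\ Assignment-Free CATE Estimation Without an Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatment effects estimated without the realized assignments can be reused in an exact randomization test. Existing estimators of the conditional average treatment effect (CATE) of this kind rely on a model for the errors. We determine what can be learned without one. The answer is governed by $D$, the sum of squared correlations between the assignments of different units. Our results cover every strongly Rayleigh design, including complete, stratified, permuted-block, matched-pair, pivotal, and determinantal randomization. For any two overlapping outcome distributions at Hellinger distance $H$, the blinded data from $N$ units carry information of order $DH^4$, compared with $NH^2$ after unblinding. A weighted sum of products of scores from different units is asymptotically sufficient, which gives the exact local power envelope. In staggered-adoption experiments with arbitrary serial dependence and individual heterogeneity, a $\beta$-smooth lagged CATE of $d$ covariates can be estimated up to one global sign at the minimax rate $D^{-\beta/(4\beta+d)}$. For permuted blocks we also find the minimax rate for the signed CATE, and show that nonvanishing effects can be estimated at the unblinded rate. A completely randomized experiment can be conditioned into a permuted-block design with exact validity and no loss of local power.
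\end{abstract}

\section{Introduction}

Much of the work in a randomized experiment is done before the treatment labels are opened. A trial team may inspect pooled outcomes to settle its analysis plan, and an analyst of a staggered rollout may fit the model that will later define a test statistic. Under the sharp null, such choices do not affect the validity of a randomization test. It is therefore useful to know how much the blinded data say about the treatment effect. The analyst would like them to say a great deal, while those responsible for the integrity of a trial would like them to say little.

\citet{zheng2026} show that blinded panel data can identify a lagged conditional average treatment effect (CATE) up to sign. They write the covariance of one unit's residuals as $\Sigma_A+\Sigma_\epsilon$, where $\Sigma_A$ comes from random treatment timing and $\Sigma_\epsilon$ from the errors. To separate the two terms, they assume either serially uncorrelated errors, or constant error variances together with lag-invariant effects. They obtain consistent estimators, with an undetermined sign at each covariate value. This raises two questions. When can the restrictions on the errors be removed? And how accurate can an assignment-free method be, whether or not it is based on covariances?

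This article answers both questions. We take residual products across units instead of across periods. Errors of independent units are uncorrelated, so the covariance between units $i$ and $j$ is $r_{ij}\Sigma_A$, where $r_{ij}$ is the known correlation between their assignments. The error term is absent. The strength of this signal is measured by
\[
D=\sum_{i\ne j}r_{ij}^2 .
\]

Our main theorem shows that, up to constants, the blinded data contain nothing more. For a large class of negatively dependent designs and any two overlapping outcome distributions at Hellinger distance $H$, the Kullback--Leibler divergence from the blinded data to the nearest experiment with no effect is of order $DH^4$. The bounds hold for every $N$. Three results follow.
\begin{itemize}
\item A fixed effect can be detected consistently from blinded data if and only if $D\to\infty$. For small effects we find the exact limiting power of the best assignment-free test.
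\item With no restriction on $\Sigma_\epsilon$, the whole lagged CATE function is identified up to a single sign. Its minimax rate over a H\"older class is $D^{-\beta/(4\beta+d)}$.
\item In permuted blocks the sign can also be recovered, provided the first cohort is not exactly half of the sample. The signed minimax rate is the slower of $N^{-\beta/(4\beta+d)}$ and $N^{-1/6}$.
\end{itemize}

The main difficulty is the upper bound on information. The blinded likelihood averages over exponentially many assignments and involves their correlations of every order, whereas $D$ involves only pairs. We reveal the units one at a time and track the squared posterior covariances. For strongly Rayleigh laws, the third moment of three assignments is bounded by their three pairwise covariances. This closes a differential inequality for the pairwise terms, and that inequality controls all orders at once.

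Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} describes the designs. Section~\ref{sec:info} gives the information bounds, and Section~\ref{sec:est} gives the estimators and their minimax rates. Section~\ref{sec:tests} turns to randomization tests and Section~\ref{sec:disc} to limitations. Proofs are in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

Three lines of work are relevant. The first concerns fitted statistics in randomization tests. The problem of assignment-free CATE estimation, and the idea of reading $\Sigma_A$ from residual products, are due to \citet{zheng2026}. \citet{zhang2025} instead reveal the assignments of an adaptively chosen subset of units. Neither paper gives a lower bound for assignment-free estimation.

The second concerns inference from unlabeled data. \citet{meulen2005} observed that permuted blocks allow a treatment effect to be estimated before unblinding, and \citet{miller2009} studied how informative such estimates are. The use of within-block dependence is their idea. Grouped observations also identify nonparametric mixtures \citep{vandermeulen2019} and allow classifiers to be trained from pairs \citep{bao2018}. With independent labels, identification needs restrictions on the outcomes, such as symmetry \citep{hunter2007} or independent noise coordinates \citep{gassiat2022}. We treat general dependent designs and obtain matching upper and lower bounds.

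The third concerns approximate independence. The closest result to our main theorem is that of \citet{han2024}. They bound the $\chi^2$ divergence between a permutation mixture and its i.i.d.\ counterpart, uniformly in $N$. A permutation mixture is the blinded law under complete randomization. Summing their bounds over strata gives an upper bound of the same kind as ours for stratified designs with identically distributed units in each stratum. Their argument uses exchangeability, whereas ours needs no symmetry in the design or the units. We borrow the comparison of a noisy observation with an erasure from \citet{samorodnitsky2016} and \citet{polyanskiy2017}, and the device of revealing random coordinates from \citet{montanari2008} and \citet{chen2022}. To our knowledge, the bound in Theorem~\ref{thm:info}(b) is new.

\section{Setup}\label{sec:setup}

There are $N$ units and $T\ge1$ periods. Unit $i$ has covariates $X_i$, a start time $A_i\in[T+1]$, and potential outcome vectors $Y_i(a)\in\mathbb R^T$. The value $T+1$ stands for no treatment, so $T=1$ is an ordinary two-arm trial. The \emph{blinded record} of unit $i$ is $W_i=(X_i,Y_i)$, where $Y_i=Y_i(A_i)$.

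A procedure is \emph{assignment-free} if it uses only $W_{[N]}$ and the design, meaning the distribution of $A_{[N]}$. For example, it may know which units share a block, but not how they were allocated. We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\subsection{Strongly Rayleigh designs}

A random vector $Z\in\{0,1\}^N$ is \emph{strongly Rayleigh} if its generating polynomial $G(x)=\E\prod_ix_i^{Z_i}$ satisfies
\begin{equation}\label{eq:SR}
\partial_iG(x)\,\partial_jG(x)\ge G(x)\,\partial_i\partial_jG(x)
\qquad\text{for all }x\in\mathbb R^N,\ i\ne j.
\end{equation}
By \citet{branden2007}, this is equivalent to the definition through stable polynomials in \citet{borcea2009}. At $x=(1,\dots,1)$ it says that $\Cov(Z_i,Z_j)\le0$. The class contains independent coins, complete randomization, and determinantal laws with Hermitian kernels, and it is closed under combining independent strata \citep{borcea2009}. It also contains conditional Poisson and ordered pivotal sampling \citep{branden2012}.

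\begin{assumption}[Design]\label{ass:design}
Every unit has $\PP(A_i=a)=\pi_a$, with $0<\pi_1<1$. There is a symmetric matrix $R=(r_{ij})$ with zero diagonal such that, for every $\mathcal C\subset[T+1]$, the vector $(\mathbf 1_{\{A_i\in\mathcal C\}})_{i\in[N]}$ is strongly Rayleigh with covariance $\pi_{\mathcal C}(1-\pi_{\mathcal C})(I+R)$, where $\pi_{\mathcal C}=\sum_{a\in\mathcal C}\pi_a$.
\end{assumption}

For two arms, the assumption holds for every strongly Rayleigh design with a common treatment probability. For any $T$, it holds for stratified designs with the same cohort proportions in all strata. There $r_{ij}=-1/(n_s-1)$ within a stratum of size $n_s$, and $r_{ij}=0$ across strata. Define
\[
D:=\|R\|_F^2=\sum_{i\ne j}r_{ij}^2 .
\]
Lemma~\ref{lem:SR} implies that $D\le N$. As Table~\ref{tab:D} shows, in a stratified design $D$ is within a factor of two of the number of strata.

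\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Design & $D$\\
\midrule
Independent assignment & $0$\\
Complete randomization & $N/(N-1)$\\
Strata of sizes $n_1,n_2,\dots$ & $\sum_s n_s/(n_s-1)$\\
Permuted blocks of size $B$ & $N/(B-1)$\\
\bottomrule
\end{tabular}
\caption{The value of $D$ in standard designs.}\label{tab:D}
\end{table}

\section{Information in blinded data}\label{sec:info}

This section considers a binary treatment $Z\in\{0,1\}^N$ with $\PP(Z_i=1)=p\in(0,1)$. Put $v=p(1-p)$. Let $I+R$ be the correlation matrix of $Z$, let $\Lambda$ be its largest eigenvalue, and let $D=\|R\|_F^2$.

Given $Z$, the records are independent and $W_i$ has density $q_{i,Z_i}$ on an arbitrary measure space. The densities may vary with $i$. We can therefore condition on covariates and include designs that depend on them. We measure the effect on unit $i$ by
\[
\eta_i:=1-\Big(\int\sqrt{q_{i,0}\,q_{i,1}}\Big)^2,
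\qquad \eta_-:=\min_i\eta_i,\qquad \eta_+:=\max_i\eta_i .
\]
If $H_i^2=\int(\sqrt{q_{i,1}}-\sqrt{q_{i,0}})^2$ is the squared Hellinger distance, then $H_i^2/2\le\eta_i\le H_i^2$. We have $\eta_i<1$ unless the two laws are mutually singular.

Let $P$ be the law of $W_{[N]}$, and let $Q$ be the product of its marginals. When treatment has no effect the records are independent, and $Q$ is the product law closest to $P$ in Kullback--Leibler divergence. We therefore define the \emph{blinded information} as
\[
\mathcal I:=\KL(P\,\|\,Q).
\]
With $Z$ observed, the corresponding divergence is the sum of the mutual informations between $Z_i$ and $W_i$, which is of order $\sum_i\eta_i$.

\subsection{Finite-sample bounds}

Let $\mathcal S$ contain each unit independently with probability $s$, and set
\[
K(s):=\E_{\mathcal S}\,\KL\big\{\operatorname{law}(Z_{\mathcal S})\,\big\|\,\operatorname{Bernoulli}(p)^{\otimes\mathcal S}\big\}.
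\]
This curve depends only on the design.

\begin{theorem}[Blinded information]\label{thm:info}
\leavevmode
\begin{enumerate}
\item[(a)] For every design,
\[
K(v^2\eta_-/2)\le\mathcal I\le K(\eta_+)
\qquad\text{and}\qquad
\mathcal I\ge\frac{v^3}{4\Lambda}\,D\eta_-^2 .
\]
\item[(b)] If $Z$ is strongly Rayleigh, then $K(s)\le Ds^2(1-s)^{-12/v}$ for all $s\in[0,1)$. Consequently, if $\eta_+<1$,
\[
\frac{v^3}{8}\,D\eta_-^2\;\le\;\mathcal I\;\le\;(1-\eta_+)^{-12/v}\,D\eta_+^2 .
\]
\end{enumerate}
\end{theorem}

Part (a) reduces the outcome distributions to their Hellinger distance, and part (b) reduces the design to $D$. With a common effect size and $\eta_+$ bounded away from one, $\mathcal I$ is of order $DH^4$. The constants do not depend on $N$, on the dimension of the outcomes, or on the shape of their distributions.

Neither condition in (b) can be dropped. Under complete randomization with mutually singular outcome laws, $\mathcal I=K(1)=\frac12\log N+O(1)$, although $D\le2$. If units come in independent triples, each consisting of two fair coins and their sum modulo two, then $D=0$ but $K(s)=(N/3)s^3\log2$.

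\begin{corollary}\label{cor:iff}
Fix $p$ and two distinct densities $q_0,q_1$, common to all units and not mutually singular. Consider a sequence of strongly Rayleigh designs. There are assignment-free tests whose size tends to zero under every i.i.d.\ law with no effect, and whose power against $(q_0,q_1)$ tends to one, if and only if $D\to\infty$.
\end{corollary}

Complete randomization has bounded $D$. Thus, in the design studied by \citet{zheng2026}, some restriction on the outcomes is needed by every assignment-free method.

The theorem also shows that covariate balance has a cost in blinding. Suppose that $\Var(u^\top Z)\le(1-\phi)v$ for each of $k$ orthonormal covariate vectors $u\in\mathbb R^N$, where $\phi>0$. Then $u^\top Ru\le-\phi$ for each of them, so $D\ge k\phi^2$ and
\[
\mathcal I\ge\frac{v^3\phi^2}{4\Lambda}\,k\,\eta_-^2 .
\]
This holds for every design. The eigenvalue $\Lambda$ is the usual measure of a design's vulnerability to accidental bias \citep{efron1971,harshaw2024}. A design that keeps $\Lambda$ bounded and balances a growing number of covariates therefore has growing blinded information. A design with $k$ strata balances $k$ indicators exactly and has $D\le2k$, so the order in $k$ is sharp.

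\subsection{Power comparison}

We next obtain the exact constant for small effects. Let all units share densities $q_0,q_1$, which may change with $N$, and keep $p$ fixed. Write $q_x=xq_1+(1-x)q_0$ and define
\begin{equation}\label{eq:g}
g:=\sqrt v\,\frac{q_1-q_0}{q_p},\qquad
\rho^2:=\int g^2q_p,\qquad
S:=\sum_{i<j}r_{ij}\,g(W_i)\,g(W_j).
\end{equation}

\begin{theorem}[Local power envelope]\label{thm:lan}
Consider strongly Rayleigh designs with $\rho\to0$, $\int g^4q_p=O(\rho^4)$, and $\rho^2\sqrt{D/2}\to h\in(0,\infty)$. Then, under $Q$,
\[
\log\frac{dP}{dQ}=S-\frac{h^2}{2}+o_p(1),\qquad S\xrightarrow{\;d\;}N(0,h^2).
\]
The largest limiting power of an assignment-free test with level $\alpha$ under $Q$ is $1-\Phi(z_{1-\alpha}-h)$. It is attained by rejecting for large $S$.
\end{theorem}

In this limit, cross-unit products carry all of the blinded information. For normal outcomes with variance $\sigma^2$ and a small shift $\vartheta$, the function $g$ is to first order a multiple of the residual, and $\rho^2\sim v\vartheta^2/\sigma^2$. The noncentrality parameters are then
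\[
v\,\frac{\vartheta^2}{\sigma^2}\sqrt{D/2}\quad\text{(blinded)}
\qquad\text{and}\qquad
\frac{|\vartheta|}{\sigma}\sqrt{vN}\quad\text{(unblinded)}.
\]
For a balanced trial with $N=1000$, blocks of four, and $\vartheta=0.3\sigma$, these expressions equal $0.29$ and $4.74$.

\section{Assignment-free estimation of CATEs}\label{sec:est}

We return to staggered adoption. In this section, constants $c,C>0$ depend only on $T$, $\pi$, and the parameters of the function class.

\begin{assumption}[Sampling]\label{ass:sampling}
The vectors $(X_i,Y_i(1),\dots,Y_i(T+1))$ are i.i.d.\ and independent of $A_{[N]}$. Outcomes lie in $[-1,1]$, and
\[
\E[Y_{i,t}(a)-Y_{i,t}(T+1)\mid X_i=x]=\mathbf 1_{\{a\le t\}}\,\tau_{t-a}(x).
\]
\end{assumption}

The display defines the lagged CATE $\tau=(\tau_0,\dots,\tau_{T-1})$, as in \citet{zheng2026}, and is no restriction when $T=1$. Serial dependence, error variances, and individual effect heterogeneity are arbitrary. The untreated mean need not be smooth.

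For functions of $x$ with values in $\mathbb R^T$, write
\[
\ip{\tau}{u}=\E[\tau(X)^\top u(X)],\qquad
\|\tau\|=\sum_l\E|\tau_l(X)|,\qquad
d_\pm(\tau',\tau)=\min\{\|\tau'-\tau\|,\|\tau'+\tau\|\}.
\]
The loss $d_\pm$ allows one sign for the whole function, common to all lags and all covariate values.

\subsection{Estimation from cross-unit moments}

For a function $f$ of the blinded record, let $f_a=\E f(X_i,Y_i(a))$, and let $\bar f$ be the sample mean of the $f(W_i)$. Put $V_{ab}=\pi_a\mathbf 1_{\{a=b\}}-\pi_a\pi_b$ and define
\[
\Sigma_A(f,f'):=\sum_{a,b}V_{ab}f_af'_b,\qquad
\hat\Sigma_A(f,f'):=\frac1D\sum_{i\ne j}r_{ij}\{f(W_i)-\bar f\}\{f'(W_j)-\bar f'\}.
\]

\begin{proposition}\label{prop:moment}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:sampling} hold and $D>0$. For bounded $f$ and $i\ne j$,
\[
\Cov\{f(W_i),f(W_j)\}=r_{ij}\,\Sigma_A(f,f).
\]
For any set $\mathcal F$ of $M$ functions with values in $[-1,1]$,
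\[
\E\max_{f,f'\in\mathcal F}|\hat\Sigma_A(f,f')-\Sigma_A(f,f')|\le C\Delta_M,
\qquad
\Delta_M:=\sqrt{\frac{\log(2M)}{D}}+\frac{\log(2M)}{D}.
\]
\end{proposition}

These moments can be inverted linearly. For scalar functions $u,w$ of the covariates, Assumption~\ref{ass:sampling} and $V\mathbf 1=0$ give
\[
\Sigma_A(Y_tu,Y_sw)=\sum_{a\le t}\sum_{b\le s}V_{ab}\,\E[\tau_{t-a}(X)u(X)]\,\E[\tau_{s-b}(X)w(X)].
\]
This is a convolution whose leading coefficient is $V_{11}=\pi_1(1-\pi_1)>0$. Define $\omega_{jk}$ by the power series identity
\[
\sum_{j,k\ge0}\omega_{jk}y^jz^k=\Big(\sum_{a,b\le T}V_{ab}y^{a-1}z^{b-1}\Big)^{-1}.
\]
Then, for bounded $u,w$ with values in $\mathbb R^T$,
\begin{equation}\label{eq:invert}
\ip{\tau}{u}\ip{\tau}{w}
=\sum_{l,m=0}^{T-1}\ \sum_{j=0}^{l}\sum_{k=0}^{m}\omega_{jk}\,\Sigma_A(Y_{l+1-j}u_l,\;Y_{m+1-k}w_m).
\end{equation}
These products determine $\tau$ up to one sign; see \eqref{eq:product}. This holds for every $\tau$ and every $T$, with no rank condition. Let $\hat\Psi(u,w)$ be the right side of \eqref{eq:invert} with $\hat\Sigma_A$ in place of $\Sigma_A$.

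Without covariates, $\hat\Psi$ is a $T\times T$ matrix that estimates $\tau\tau^\top$. A scaled leading eigenvector minimizes $\|\hat\Psi-tt^\top\|_F$ over $t\in\mathbb R^T$. Since $\|t-\tau\|_2\|t+\tau\|_2\le\sqrt2\,\|tt^\top-\tau\tau^\top\|_F$, Proposition~\ref{prop:moment} shows that its unsigned error is $O_p(D^{-1/4})$ as $D\to\infty$.

\subsection{Estimator and minimax rate}

With covariates, we adapt the minimum-distance method of \citet{yatracos1985}. Take candidate functions $\tau^1,\dots,\tau^M$ with values in $[-2,2]^T$. Let $\mathcal U$ consist of the coordinatewise signs $\sgn(\tau^j\pm\tau^k)$, and let $\ip{\cdot}{\cdot}_N$ be the inner product under the empirical law of the covariates. Define $\hat\tau_\pm$ as a candidate that minimizes
\begin{equation}\label{eq:estimator}
\max_{u,w\in\mathcal U}\big|\hat\Psi(u,w)-\ip{\tau^j}{u}_N\ip{\tau^j}{w}_N\big| .
\end{equation}

\begin{proposition}\label{prop:oracle}
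Under the conditions of Proposition~\ref{prop:moment},
\[
\E\,d_\pm(\hat\tau_\pm,\tau)\le25\min_j\|\tau^j-\tau\|+C\min\Big\{\sqrt{\Delta_M},\ \frac{\Delta_M}{\|\tau\|}\Big\}.
\]
\end{proposition}

Let $\mathcal P$ be the set of laws satisfying Assumption~\ref{ass:sampling} for which $X_i\in[0,1]^d$ and every $\tau_l$ lies in a fixed H\"older ball of smoothness $\beta>0$.

\begin{theorem}[Unsigned minimax rate]\label{thm:minimax}
For every $N$ and every design satisfying Assumption~\ref{ass:design},
\[
c\,(1+D)^{-\beta/(4\beta+d)}
\le\inf_{\hat\tau}\sup_{\mathcal P}\E\,d_\pm(\hat\tau,\tau)
\le C\,(1+D)^{-\beta/(4\beta+d)},
\]
where the infimum is over all assignment-free estimators. On the subclass with $\|\tau\|\ge s_0>0$, the upper bound improves to $C(1+D)^{-\beta/(2\beta+d)}$.
\end{theorem}

Compared with the usual regression rate $N^{-\beta/(2\beta+d)}$ \citep{stone1982}, blinding has two costs. The sample size becomes $D$, and the exponent worsens near $\tau=0$. For blocks of bounded size and effects bounded away from zero in norm, both costs disappear from the rate.

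\subsection{Recovering the sign}

In a two-arm trial with balanced blocks, exchanging the arms leaves the blinded law unchanged, so the sign is not identified. When $\pi_1\ne1/2$, products of three residuals from the same block identify it.

\begin{theorem}[Signed minimax rate]\label{thm:signed}
Consider at least two permuted blocks of a fixed size $B\ge3$, with $\pi_1\notin\{0,1/2,1\}$. With constants that may also depend on $B$,
\[
c\,N^{-\min\{\beta/(4\beta+d),\,1/6\}}
\le\inf_{\hat\tau}\sup_{\mathcal P}\E\|\hat\tau-\tau\|
\le C\,N^{-\min\{\beta/(4\beta+d),\,1/6\}},
\]
where the infimum is over all assignment-free estimators. On the subclass with $\|\tau\|\ge s_0>0$, the upper bound improves to $CN^{-\beta/(2\beta+d)}$.
\end{theorem}

When $\beta>d/2$, the single sign is harder to learn than the rest of the function.

\subsection{Summary of assumptions}

Theorem~\ref{thm:info} requires records that are independent given the assignments, each depending only on its own assignment. Its part (b) also requires a strongly Rayleigh design and overlapping outcome laws.

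The estimation upper bounds further use bounded outcomes and i.i.d.\ units that are independent of the design. This covers permuted blocks formed in order of arrival from a stable population. If blocks are nested in a few prognostic strata, the estimator can be applied in each stratum. The lower bound in Theorem~\ref{thm:minimax} also holds when the design depends on the covariates and satisfies Assumption~\ref{ass:design} conditionally, with $D$ replaced by an upper bound on its conditional value.

\section{CATE-assisted randomization tests}\label{sec:tests}

Under the sharp null of no effect, $W_{[N]}$ does not depend on the assignments. Any of the estimators above can therefore be fitted once and held fixed in an exact randomization test \citep[Theorem~1]{zheng2026}. If a global sign remains, one can double the smaller of the two $p$-values obtained from $\pm\hat\tau_\pm$.

Under complete randomization, $D$ is too small for consistent estimation. Conditioning removes this obstacle. Suppose that $B\ge2$ divides $N$ and that every $B\pi_a$ is an integer. The holder of the assignments draws a partition $\mathcal G$ uniformly among those in which each block contains $B\pi_a$ units from cohort $a$, and releases only $\mathcal G$. The analyst computes scores $\hat s_i(a)$ from $(W_{[N]},\mathcal G)$ and reports
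\[
p_{\mathcal G}=\tilde{\PP}\Big\{\sum_i\hat s_i(\tilde A_i)\ge\sum_i\hat s_i(A_i)\Big\},
\]
where $\tilde A_{[N]}$ permutes the assignments within blocks. The partition discloses part of the assignment vector, but every unit takes part in both fitting and testing.

\begin{proposition}\label{prop:test}
\leavevmode
\begin{enumerate}
\item[(a)] Given $\mathcal G$, the experiment is a permuted-block design with $D=N/(B-1)$, and $p_{\mathcal G}$ is valid under the sharp null.
\item[(b)] Fix $B$ and $\pi$. Suppose that, under a sharp null with i.i.d.\ units,
\[
\frac1N\sum_{i,a}\{\hat s_i(a)-s(W_i,a)\}^2\xrightarrow{\;p\;}0
\]
for a bounded function $s$ with $\sum_a\pi_a\Var\{s(W,a)-\sum_b\pi_bs(W,b)\}>0$. Let $p^*$ be the $p$-value for the scores $s$ under the original complete randomization. Then $p_{\mathcal G}-p^*\to0$ in probability under this null and under every contiguous sequence of alternatives.
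\end{enumerate}
\end{proposition}

The rates in Section~\ref{sec:est} are thus available in a completely randomized experiment, and the conditioning costs no local power for statistics of this form.

\section{Discussion}\label{sec:disc}

Without a model for the errors, what blinded data reveal is set by the dependence in the design. For strongly Rayleigh designs this dependence is summarized by $D$, and cross-unit covariances extract the available information at the optimal rate. An experimenter who wants accurate assignment-free fits should use many small blocks. One who wants pooled data to stay uninformative should use a few large strata.

Several limitations remain. Biased-coin designs, minimization, and rerandomization need not be strongly Rayleigh, and for them we have only Theorem~\ref{thm:info}(a). The estimation upper bounds do not cover matching on prognostic covariates or drift in the enrolled population. The estimator \eqref{eq:estimator} searches over a net and is meant to establish the rate, not to be fast. Finally, the worst-case estimation rate is slower than the $N^{-1/4}$ scale at which \citet{zheng2026} analyze their oracle test. Theorem~\ref{thm:minimax} shows that a nonparametric CATE of that size cannot be learned from blinded data in these designs without further assumptions.

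\appendix
\section{Technical proofs}\label{sec:proofs}

\subsection{Properties of strongly Rayleigh laws}

We use two published results.
\begin{enumerate}
\item[(F1)] Every strongly Rayleigh law on $\{0,1\}^N$ is the law of the first $N$ coordinates of a strongly Rayleigh vector in $\{0,1\}^{2N}$ that has exactly $N$ ones \citep[Theorem~4.2]{borcea2009}.
\item[(F2)] Take a strongly Rayleigh law on subsets of a fixed size $n$. Consider the chain that deletes a uniformly chosen element and then redraws the subset from this law, conditionally on containing the other $n-1$ elements. Its spectral gap is at least $1/n$ \citep[Theorem~1.1]{anari2024}.
\end{enumerate}

\begin{lemma}\label{lem:SR}
Let $Z$ be strongly Rayleigh, with means $m_i$, covariances $c_{ij}$, variances $v_k=c_{kk}$, and third central moments $\kappa_{ijk}$.
\begin{enumerate}
\item[(i)] Reweighting the law by $\prod_iw_i(Z_i)$, with $w_i\ge0$, and normalizing gives a strongly Rayleigh law.
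\item[(ii)] For distinct $i,j,k$, we have $c_{ij}\le0$ and $\kappa_{ijk}^2\le4|c_{ij}c_{ik}c_{jk}|$.
\item[(iii)] For every $k$, $\sum_{i\ne k}|c_{ik}|\le v_k$.
\item[(iv)] If $\zeta=Z-\E Z$ and $R$ is symmetric with zero diagonal, then $\Var(\zeta^\top R\zeta)\le4\,\E\|R\zeta\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Positive weights rescale the variables in \eqref{eq:SR}. Zero weights follow by continuity.

(ii) Set every variable in \eqref{eq:SR} except $x_k$ to one. For $w=x_k^{Z_k}$ this gives $\E[Z_iw]\E[Z_jw]\ge\E[w]\E[Z_iZ_jw]$. By homogeneity and continuity, the same holds for every real function $w$ of $Z_k$. Taking $w=1+z(Z_k-m_k)$ gives
\[
c_{ik}c_{jk}\,z^2-\kappa_{ijk}\,z-c_{ij}\ge0\qquad\text{for all }z\in\mathbb R.
\]
The value at zero is nonnegative and the discriminant is nonpositive.

(iii) In the extension (F1), the covariances of $Z_k$ with the other $2N-1$ coordinates are nonpositive and sum to $-v_k$.

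(iv) Identify the extension (F1) with its set $U$ of ones. For any $U'\subset[2N]$, let $F(U')$ be $\zeta^\top R\zeta$ evaluated at $Z_i=\mathbf 1_{\{i\in U'\}}$, $i\in[N]$. Let $\iota$ be uniform on $U$. The Dirichlet form of the chain in (F2) is $\E\Var\{F(U)\mid U\setminus\iota\}$. Hence
\[
\Var F(U)\le N\,\E\Var\{F(U)\mid U\setminus\iota\}\le\E\sum_{i\in U}\{F(U)-F(U\setminus i)\}^2 .
\]
The difference equals $2(R\zeta)_i$ for $i\le N$ and zero for $i>N$.
\end{proof}

With equal marginal probabilities, (iii) gives $\sum_j|r_{ij}|\le1$. Therefore $\|R\|_{\op}\le1$, $\Lambda\le2$, and $D\le N$.

\subsection{Supporting lemmas for the information bounds}

Write $\kl(x,p)$ for the divergence from $\operatorname{Bernoulli}(x)$ to $\operatorname{Bernoulli}(p)$. It satisfies $\kl(x,p)\le(x-p)^2/v$. The first lemma concerns a single record, with $g$ and $\rho$ as in \eqref{eq:g} and $\eta=1-(\int\sqrt{q_0q_1})^2$.

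\begin{lemma}\label{lem:one}
For $0<x<1$, we have $x(1-x)\int(q_1-q_0)^2/q_x\le\eta$. Moreover, $v\eta\le\rho^2\le\eta$ and, for $0\le x\le1$,
\[
\frac{v^2\eta}{2}\kl(x,p)\le\frac{\rho^2}{2}(x-p)^2\le\KL(q_x\|q_p)\le\eta\kl(x,p).
\]
\end{lemma}

\begin{proof}
The identity $x(1-x)(q_1-q_0)^2=q_xq_{1-x}-q_0q_1$ and the Cauchy--Schwarz inequality give
\[
x(1-x)\int\frac{(q_1-q_0)^2}{q_x}=1-\int\frac{q_0q_1}{q_x}\le\eta .
\]
At $x=p$ this is $\rho^2\le\eta$. Since $q_p\le(\sqrt{q_0}+\sqrt{q_1})^2$, we also have $\rho^2\ge v\int(\sqrt{q_1}-\sqrt{q_0})^2\ge v\eta$.

The function $x\mapsto\KL(q_x\|q_p)$ and its derivative vanish at $p$. Its second derivative is $\int(q_1-q_0)^2/q_x$. This is at most $\eta/\{x(1-x)\}$, the second derivative of $\eta\kl(x,p)$. It is at least $\rho^2$, because $q_x\le q_p/v$. Integrating twice gives the last two inequalities, and the first follows from $\rho^2\ge v\eta$.
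\end{proof}

Define $g$ and $\rho_i$ for each unit from its own densities, and let $g_i$ be the value of $g$ at $W_i$. Put $\xi_i=(Z_i-p)/\sqrt v$. For a fixed ordering $\prec$ of the units, define the best predictor of $\xi_i$ and a linear predictor by
\[
\mu_i:=\E[\xi_i\mid W_j,\ j\prec i],\qquad \ell_i:=\sum_{j\prec i}r_{ij}g_j .
\]

\begin{lemma}\label{lem:linear}
For every design, with $\sigma_i^2=\sum_{j\prec i}r_{ij}^2\rho_j^2$,
\[
\E[\mu_i\ell_i]=\sigma_i^2,\qquad
\E[\ell_i^2]\le\{1+(\Lambda-1)\max_j\rho_j^2\}\,\sigma_i^2\le\Lambda\sigma_i^2 .
\]
\end{lemma}

\begin{proof}
Given $Z$, the record $W_j$ has density $1+\xi_jg$ relative to its marginal law. Thus $\E[g_j\mid Z]=\rho_j^2\xi_j$. It follows that $\E[\mu_i\ell_i]=\E[\xi_i\ell_i]=\sigma_i^2$. Also $\E g_j^2=\rho_j^2$, and $\E[g_jg_k]=\rho_j^2\rho_k^2r_{jk}$ for $j\ne k$. Hence $\E\ell_i^2=\sigma_i^2+y^\top Ry$, where $y_j=r_{ij}\rho_j^2\mathbf 1_{\{j\prec i\}}$. Finally, $y^\top Ry\le(\Lambda-1)\|y\|_2^2$ and $\rho_j^2\le1$.
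\end{proof}

The next lemma is the main step. Reveal each record at an independent exponential time with rate one. Let $J$ be the set of units not yet revealed at time $t$. Let $m_i,c_{ij},v_k,\kappa_{ijk}$ be the moments of $Z$ given the revealed records. Define
\[
F_1=\sum_{i\in J}(m_i-p)^2,\qquad
w_k=\sum_{i\in J\setminus k}c_{ik}^2,\qquad
F_2=\sum_{k\in J}w_k,
\]
and let $\bar F_1(t),\bar F_2(t)$ be the expectations of $F_1,F_2$. Initially $\bar F_1=0$ and $\bar F_2=v^2D$. Put $\chi_k=\int(q_{k,1}-q_{k,0})^2/q_{k,m_k}$ if $v_k>0$, and $\chi_k=0$ otherwise.

\begin{lemma}\label{lem:growth}
Suppose that $Z$ is strongly Rayleigh and $\eta_+\le\eta\le1$. Then
\begin{align}
\bar F_1'&=-\bar F_1+\E\sum_{k\in J}\chi_kw_k\le-\bar F_1+\frac{2\eta}{v}(\bar F_1+\bar F_2),\label{eq:ode1}\\
\bar F_2'&\le-2\bar F_2+\frac{9\eta}{v}(\bar F_1+\bar F_2).\label{eq:ode2}
\end{align}
Consequently, with $\gamma=11\eta/v$,
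\begin{equation}\label{eq:growth}
\bar F_1(t)+\bar F_2(t)\le v^2D\,e^{(\gamma-1)t},\qquad
\bar F_1(t)\le2\eta vD\,t\,e^{(\gamma-1)t}.
\end{equation}
\end{lemma}

\begin{proof}
The set $J$ and the posterior law form a Markov jump process in which each $k\in J$ is revealed at rate one. By Lemma~\ref{lem:SR}(i), the posterior is always strongly Rayleigh.

\emph{One jump.} If $v_k=0$, revealing $k$ leaves the posterior unchanged and $w_k=0$. We omit such $k$ from ratios with denominator $v_k$. Otherwise $W_k$ has predictive density $q_{k,m_k}$, and the posterior is multiplied by
\[
1+z(Z_k-m_k),\qquad z=\frac{q_{k,1}-q_{k,0}}{q_{k,m_k}}(W_k).
\]
Given the current state, $\E z=0$ and $|z|\le1/v_k$. By Lemma~\ref{lem:one}, $\E z^2=\chi_k\le\eta/v_k$. For distinct $i,j\in J\setminus k$, the moments change by
\[
\Delta m_i=z\,c_{ik},\qquad \Delta c_{ij}=z\,\kappa_{ijk}-z^2c_{ik}c_{jk}.
\]
Removing $k$ from $J$ lowers $F_1$ by $(m_k-p)^2$, and the remaining terms rise by $\chi_kw_k$ in expectation. Summing over $k$ gives the equality in \eqref{eq:ode1}.

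Removing $k$ lowers $F_2$ by $2w_k$. For each remaining term, Lemma~\ref{lem:SR}(ii) gives
\begin{align*}
\E[(c_{ij}+\Delta c_{ij})^2]-c_{ij}^2
&\le2\chi_k|c_{ij}c_{ik}c_{jk}|+2\chi_k\kappa_{ijk}^2+2\chi_kv_k^{-2}c_{ik}^2c_{jk}^2\\
&\le\chi_k\big(10|c_{ij}c_{ik}c_{jk}|+2v_k^{-2}c_{ik}^2c_{jk}^2\big).
\end{align*}
Let $y_k$ be the sum of $|c_{ij}c_{ik}c_{jk}|$ over ordered pairs of distinct $i,j\in J\setminus k$. By Lemma~\ref{lem:SR}(iii) and $|c_{ij}|\le1/4$,
\begin{equation}\label{eq:crude}
w_k\le v_k^2,\qquad y_k\le v_k^2/4 .
\end{equation}
The remaining terms of $F_2$ therefore rise by at most $(\eta/v_k)(10y_k+2w_k)$ in expectation.

\emph{Summing over jumps.} Let $\Gamma$ be the matrix on $J\times J$ with off-diagonal entries $|c_{ij}|$ and zero diagonal. Its row sums are at most $1/4$, so
\[
\sum_{k\in J}y_k=\operatorname{tr}\Gamma^3\le\|\Gamma\|_{\op}\operatorname{tr}\Gamma^2\le F_2/4 .
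\]
This bound and $\sum_kw_k=F_2$ handle the indices with $v_k\ge v/2$. If $v_k<v/2$, then $|m_k-p|\ge|v_k-v|>v/2$, so $v_k\le(2/v)(m_k-p)^2$. For these indices we use \eqref{eq:crude}. Together,
\[
\sum_{k\in J}\frac{w_k}{v_k}\le\frac2v(F_1+F_2),\qquad
\sum_{k\in J}\frac{y_k}{v_k}\le\frac1{2v}(F_1+F_2).
\]
This proves \eqref{eq:ode1} and \eqref{eq:ode2}.

Adding them and applying Gr\"onwall's inequality gives the first bound in \eqref{eq:growth}. Substituting it in \eqref{eq:ode1} gives $(e^t\bar F_1)'\le2\eta vDe^{\gamma t}$, which implies the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
(a) An $s$-erasure of $Z_i$ equals $Z_i$ with probability $s$ and is blank otherwise. Replace the records by independent $s$-erasures, one at a time. At each stage, consider the divergence from the joint law of the observations to the product of their marginals. It starts at $\mathcal I$ and ends at $K(s)$.

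When unit $i$ is replaced, let $x$ be the conditional probability of $Z_i=1$ given the other observations. By the chain rule, the divergence is the sum of a term for the other observations and a term for unit $i$. The latter is $\E\KL(q_{i,x}\|q_{i,p})$ before the replacement and $s\,\E\kl(x,p)$ after it. By Lemma~\ref{lem:one}, the divergence cannot decrease if $s=\eta_+$, and cannot increase if $s=v^2\eta_-/2$. This gives the two bounds in terms of $K$.

Next, Lemma~\ref{lem:linear} and the Cauchy--Schwarz inequality give $\E\mu_i^2\ge\sigma_i^2/\Lambda$. Given the earlier records, $Z_i=1$ has probability $p+\sqrt v\mu_i$. By the chain rule and Lemma~\ref{lem:one},
\[
\mathcal I\ge\frac v2\sum_i\rho_i^2\,\E\mu_i^2
\ge\frac{v}{2\Lambda}\sum_{j\prec i}r_{ij}^2\rho_i^2\rho_j^2
\ge\frac{v^3}{4\Lambda}D\eta_-^2 .
\]

(b) Apply Lemma~\ref{lem:growth} to the noiseless records $W_i=Z_i$, with $\eta=1$ and $\gamma=11/v$. At time $t=-\log(1-s)$, each unit has been revealed independently with probability $s$. Hence $K(s)$ is the expected log likelihood ratio of the revealed values against independent $\operatorname{Bernoulli}(p)$ variables. Revealing $k$ adds $\kl(m_k,p)\le(m_k-p)^2/v$ to this log ratio in conditional expectation. By \eqref{eq:growth},
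\[
K(s)\le\frac1v\int_0^t\bar F_1(u)\,du\le D\,t^2e^{(\gamma-1)t}\le Ds^2(1-s)^{-\gamma-1},
\]
where we used $t\le s/(1-s)$. Finally, $\gamma+1\le12/v$. The bounds on $\mathcal I$ follow from (a) and $\Lambda\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $D$ is bounded along a subsequence, so is $\mathcal I$. Then $dP/dQ$ is uniformly integrable along it, and a test whose size under $Q$ tends to zero has power tending to zero.

If $D\to\infty$, choose an indicator $f$ with $\int f(q_1-q_0)\ne0$. The proof of Proposition~\ref{prop:moment} uses only that the records are conditionally independent with one law per arm. It shows that $\hat\Sigma_A(f,f)$ converges in probability to $v\{\int f(q_1-q_0)\}^2>0$ under the alternative. It converges to zero uniformly over i.i.d.\ laws with no effect. Reject when it exceeds half of the former limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lan}}

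\begin{proof}
Order the units by the exponential times in Lemma~\ref{lem:growth}, which are independent of the data. Note that $\eta\le\rho^2/v\to0$.

\emph{Step 1: the linear predictor is asymptotically optimal.} Each unit is revealed at rate one, so
\[
\sum_i\E\mu_i^2=\frac1v\int_0^\infty\bar F_1 .
\]
Fix $\varepsilon\in(0,1)$. If $|m_k-p|\le\varepsilon v$, then $q_{m_k}\ge(1-\varepsilon)q_p$, because $|q_1-q_0|\le q_p/v$. In this case $\chi_k\le\rho^2/\{v(1-\varepsilon)\}$. Otherwise \eqref{eq:crude} gives $\chi_kw_k\le\eta\le\eta(m_k-p)^2/(\varepsilon v)^2$. Integrating the equality in \eqref{eq:ode1} therefore yields
\[
\Big(1-\frac{\eta}{\varepsilon^2v^2}\Big)\int_0^\infty\bar F_1\le\frac{\rho^2}{v(1-\varepsilon)}\int_0^\infty\bar F_2 .
\]
Integrating \eqref{eq:ode2} and using \eqref{eq:growth} gives $2\int_0^\infty\bar F_2\le v^2D\{1+O(\eta)\}$. Since $\varepsilon$ is arbitrary,
\[
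\sum_i\E\mu_i^2\le\{1+o(1)\}\rho^2D/2 .
\]
For every ordering, $\sum_i\sigma_i^2=\rho^2D/2$. Expanding the square and applying Lemma~\ref{lem:linear} with $\Lambda\le2$ gives
\begin{equation}\label{eq:close}
\sum_i\E_P(\mu_i-\ell_i)^2=o(\rho^2D).
\end{equation}

\emph{Step 2: limits under $Q$.} Given the ordering, $S=\sum_ig_i\ell_i$ is a martingale. Since $\sum_jr_{ij}^2\le1$, the fourth-moment condition gives $\sum_i\E_Q(g_i\ell_i)^4=O(\rho^8D)\to0$.

Let $R_\prec$ have entries $r_{ij}\mathbf 1_{\{j\prec i\}}$. Its absolute row and column sums are at most one, so $\|R_\prec\|_{\op}\le1$. The predictable variation $\rho^2\sum_i\ell_i^2$ is a quadratic form in the independent variables $g_j$. It has mean $\rho^4D/2\to h^2$ and variance
\[
O(\rho^8\|R_\prec^\top R_\prec\|_F^2)=O(\rho^8D)\to0 .
\]
The martingale central limit theorem gives $S\to N(0,h^2)$ in distribution. The same bounds give
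\begin{equation}\label{eq:qv}
\max_i|g_i\ell_i|\xrightarrow{\;p\;}0,\qquad\sum_i(g_i\ell_i)^2\xrightarrow{\;p\;}h^2 .
\end{equation}
By Theorem~\ref{thm:info}, $\mathcal I$ is bounded. Hence $L=dP/dQ$ is uniformly integrable under $Q$, and \eqref{eq:qv} also holds under $P$.

\emph{Step 3: expansion under $P$.} Almost surely under $P$, we have $L=\prod_i(1+g_i\mu_i)$. Given the earlier records, $g_i$ has mean $\rho^2\mu_i$ and second moment at most $\rho^2/v$. By \eqref{eq:close},
\[
\E_P\sum_ig_i^2(\mu_i-\ell_i)^2=o(\rho^4D)=o(1).
\]
Thus $\sum_ig_i(\mu_i-\ell_i)$ is a martingale with vanishing variance plus the drift $\rho^2\sum_i\mu_i(\mu_i-\ell_i)$. The drift tends to zero in $L^1$ by Step 1 and the Cauchy--Schwarz inequality. Combining these facts with \eqref{eq:qv} and a Taylor expansion gives $\log L=S-h^2/2+o_p(1)$ under $P$.

\emph{Step 4: transfer to $Q$.} Put $L'=\exp(S-h^2/2)$. For every $\varepsilon>0$,
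\[
\E_Q(L-e^\varepsilon L')_+\le P(L>e^\varepsilon L')\to0 .
\]
Any subsequential weak limit $(L_\infty,L'_\infty)$ under $Q$ therefore satisfies $L_\infty\le L'_\infty$. Both variables have mean one, by uniform integrability and Step 2. Hence they are equal, and the expansion holds under $Q$. The power statement follows from the Neyman--Pearson lemma and Le Cam's third lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moment}}

\begin{proof}
Let $\zeta_a\in\mathbb R^N$ have entries $\mathbf 1_{\{A_i=a\}}-\pi_a$, and put $\zeta_{\mathcal C}=\sum_{a\in\mathcal C}\zeta_a$. Write
\begin{equation}\label{eq:decomp}
f(W_i)=\sum_a\pi_af_a+\sum_af_a\zeta_{a,i}+e_i .
\end{equation}
Given $A_{[N]}$, the errors $e_i=f(W_i)-f_{A_i}$ are independent with mean zero. Assumption~\ref{ass:design}, applied to $\{a\}$, $\{b\}$, and $\{a,b\}$, gives $\E[\zeta_{a,i}\zeta_{b,j}+\zeta_{b,i}\zeta_{a,j}]=2r_{ij}V_{ab}$ for $i\ne j$. This proves the covariance identity.

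For the bound, polarization reduces the problem to $f=f'$ over the at most $2M^2$ functions $(f\pm f')/2$. Let $\Pi=\mathbf 1\mathbf 1^\top/N$ and $\tilde R=(I-\Pi)R(I-\Pi)$. Then $\|\tilde R\|_{\op}\le1$ and $\|\tilde R\|_F^2\le D$. The matrix $\tilde R-R$ is a sum of three matrices of rank at most one and norm at most one. In particular, $\sum_i|\tilde R_{ii}|\le3$. By \eqref{eq:decomp},
\[
D\,\hat\Sigma_A(f,f)=\sum_{a,b}f_af_b\,\zeta_a^\top\tilde R\zeta_b+2\sum_af_a\,e^\top\tilde R\zeta_a+e^\top\tilde Re .
\]

For the first term, $\Cov(\zeta_{\mathcal C})\preceq I/2$, so $\E|\zeta_{\mathcal C}^\top(\tilde R-R)\zeta_{\mathcal C}|\le3/2$. The variable $\zeta_{\mathcal C}^\top R\zeta_{\mathcal C}$ has mean $\pi_{\mathcal C}(1-\pi_{\mathcal C})D$. By Lemma~\ref{lem:SR}(iv), its variance is at most $2D$. Using sets of size one and two, we get
\[
\E|\zeta_a^\top\tilde R\zeta_b-DV_{ab}|\le C(\sqrt D+1).
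\]
These finitely many variables do not depend on $f$, and $|f_a|\le1$.

For the second term, condition on $A_{[N]}$. Since $|e_i|\le2$, Hoeffding's inequality bounds the expected maximum over $f$ of $|e^\top\tilde R\zeta_a|$ by $C\|\tilde R\zeta_a\|_2\sqrt{\log(2M)}$. Moreover, $\E\|\tilde R\zeta_a\|_2^2\le D/2$.

The third term has conditional mean at most $12$ in absolute value. For independent, centered variables bounded by $2$, the Hanson--Wright inequality \citep{rudelson2013} states that $e^\top\tilde Re$ deviates from its mean by more than $x$ with probability at most
\[
2\exp\big(-c\min\{x^2/\|\tilde R\|_F^2,\ x/\|\tilde R\|_{\op}\}\big).
\]
A union bound shows that the expected maximum over $f$ is at most $C\{\sqrt{D\log(2M)}+\log(2M)\}$. Adding the three bounds and dividing by $D$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

\begin{proof}
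Define the pseudometric
\[
\varrho(\tau',\tau'')=\max_{u,w\in\mathcal U}\big|\ip{\tau'}{u}\ip{\tau'}{w}-\ip{\tau''}{u}\ip{\tau''}{w}\big| .
\]
With $x=\tau'-\tau''$ and $y=\tau'+\tau''$, the expression inside the absolute value is $\{\ip xu\ip yw+\ip yu\ip xw\}/2$. Hence $\varrho\le\|x\|\|y\|$.

If $\tau',\tau''$ are candidates, then $u=\sgn x$ and $w=\sgn y$ belong to $\mathcal U$. Write $|\ip yu|=\lambda\|y\|$ with $\lambda\in[0,1]$. The pair $(u,u)$ gives the value $\lambda\|x\|\|y\|$, and the pair $(u,w)$ gives at least $(1-\lambda)\|x\|\|y\|/2$. Therefore
\begin{equation}\label{eq:product}
\|\tau'-\tau''\|\,\|\tau'+\tau''\|\le3\varrho(\tau',\tau'').
\end{equation}

Let $\delta$ be the largest absolute difference, over $j$, between the criterion \eqref{eq:estimator} and $\varrho(\tau^j,\tau)$. Apply Proposition~\ref{prop:moment} to the functions $Y_tu_l$ with $u\in\mathcal U$, and Hoeffding's inequality to the averages $\ip{\tau^j}{u}_N$. Since $|\mathcal U|\le2M^2$ and $D\le N$, equation \eqref{eq:invert} gives $\E\delta\le C\Delta_M$.

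Let $\tau^*$ be a candidate closest to $\tau$. Put $\varepsilon=\|\tau^*-\tau\|$, $e=d_\pm(\hat\tau_\pm,\tau^*)$, and $m=\max\{e,\|\tau^*\|\}$. The definition of $\hat\tau_\pm$ gives
\[
\varrho(\hat\tau_\pm,\tau^*)\le2\varrho(\tau,\tau^*)+2\delta\le2\varepsilon(2\|\tau^*\|+\varepsilon)+2\delta .
\]
The larger of $\|\hat\tau_\pm-\tau^*\|$ and $\|\hat\tau_\pm+\tau^*\|$ is at least $m$. By \eqref{eq:product},
\[
em\le12\varepsilon\|\tau^*\|+6\varepsilon^2+6\delta .
\]
If $e\ge24\varepsilon$, the first two terms on the right total at most $2em/3$, so $em\le18\delta$. In that case $m\ge e$ and $m\ge\|\tau\|/2$. Hence, in all cases,
\[
d_\pm(\hat\tau_\pm,\tau)\le e+\varepsilon\le25\varepsilon+\min\{\sqrt{18\delta},\ 36\delta/\|\tau\|\}.
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\emph{Upper bounds.} If $D<1$, use the estimator zero. Otherwise, for $\varepsilon\le1$ the H\"older class has a supremum-norm $\varepsilon$-net with $\log(2M)\le C\varepsilon^{-d/\beta}$ \citep{kolmogorov1959}. Clip its elements to $[-2,2]^T$ and use them as candidates. The choice $\varepsilon=D^{-\beta/(4\beta+d)}$ gives $\Delta_M\le C\varepsilon^2$. The choice $\varepsilon=D^{-\beta/(2\beta+d)}$ gives $\Delta_M\le C\varepsilon$. Proposition~\ref{prop:oracle} yields the two upper bounds.

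\emph{Lower bound.} Let $X_i$ be uniform, and put $Z_i=\mathbf 1_{\{A_i=1\}}$ and $p=\pi_1$. Set all outcomes before time $T$ to zero. For a function $\theta$ with $\|\theta\|_\infty\le\varepsilon\le1/2$, let $Y_{i,T}(a)\in\{-1,1\}$ be the same for all $a\ge2$, with
\begin{equation}\label{eq:hard}
\E[Y_{i,T}(a)\mid X_i]=(\mathbf 1_{\{a=1\}}-p)\,\theta(X_i).
\end{equation}
Then $\tau_{T-1}=\theta$, and the other lags have no effect. Marginally over $A_i$, the outcome $Y_{i,T}$ is a fair sign independent of $X_i$. Thus the product law $Q$ is the same for every $\theta$.

Condition on the covariates. Then $\rho_i^2=v\theta(X_i)^2$, so $\eta_i\le\varepsilon^2$ by Lemma~\ref{lem:one}. Theorem~\ref{thm:info}(b) gives
\[
\KL(P_\theta\|Q)\le C\varepsilon^4D .
\]
Because we conditioned on the covariates, this step also covers designs that depend on them.

Fix a nonzero smooth function $\psi$, supported in the open unit cube, with $0\le\psi\le1$. For an integer $k$, put $n=k^d$ and $\varepsilon=c_0k^{-\beta}$. For $\varsigma\in\{-1,1\}^n$, define
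\[
\theta_\varsigma(x)=\varepsilon\sum_{j\in\{0,\dots,k-1\}^d}\varsigma_j\,\psi(kx-j).
\]
For a small constant $c_0\le1/2$, all these functions lie in the H\"older ball.

Two independent uniform sign vectors have Hamming distance outside $[n/4,3n/4]$ with probability at most $2e^{-n/8}$. By a union bound, there are $M=\lfloor e^{n/16}\rfloor$ vectors whose pairwise distances all lie in this interval. The corresponding CATEs are separated by at least $(\varepsilon/2)\int\psi$ in the pseudometric $d_\pm$.

Take $k=\lceil C_1(1+D)^{1/(4\beta+d)}\rceil$. Then $\varepsilon^4D\le C_1^{-(4\beta+d)}n$. For a large constant $C_1$, we have $C\varepsilon^4D+\log2\le\frac12\log M$. By Fano's inequality, every rule that tries to identify $\varsigma$ from $W_{[N]}$ errs with average probability at least $1/2$. The minimax risk is therefore at least $c\varepsilon\ge c'(1+D)^{-\beta/(4\beta+d)}$.
\end{proof}

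\subsection{Proof of Theorem~\ref{thm:signed}}

\begin{proof}
\emph{Upper bounds.} If $x,y,z\in\mathbb R^B$ each sum to zero, then the sum of $x_iy_jz_k$ over distinct $i,j,k$ equals $2\sum_ix_iy_iz_i$. Combine this with \eqref{eq:decomp}. For distinct units $i,j,k$ in one block, the joint third central moment of $f(W_i)$, $f'(W_j)$, and $f''(W_k)$ is
\[
\frac{2}{(B-1)(B-2)}\sum_{a,b,c}V_{abc}f_af'_bf''_c,
\qquad V_{abc}:=\E[\zeta_{a,1}\zeta_{b,1}\zeta_{c,1}].
\]
The array $V_{abc}$ sums to zero in each index, and $V_{111}=\pi_1(1-\pi_1)(1-2\pi_1)\ne0$. The inversion that gave \eqref{eq:invert}, now in three variables, writes $\ip\tau u^3$ as a fixed linear combination of these moments for functions of the form $Y_tu_l$.

Blocks are i.i.d., and each moment is a polynomial in the means of finitely many bounded block-level variables. Replacing these means by averages gives, for any fixed $u$ with values in $[-1,1]^T$, an estimator $\hat\lambda$ with
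\[
\E(\hat\lambda-\ip\tau u^3)^2\le C/N .
\]

Compute $\hat\tau_\pm$ from the blinded records in half of the blocks. Put $u=\sgn\hat\tau_\pm$, and compute $\hat\lambda$ from the other half. Report $\hat\tau=\hat\tau_\pm$ if $\hat\lambda\ge0$, and $\hat\tau=-\hat\tau_\pm$ otherwise.

Let $e=d_\pm(\hat\tau_\pm,\tau)=\|\hat\tau_\pm-\varsigma\tau\|$ with $\varsigma\in\{-1,1\}$. The loss is $e$ if the chosen sign is $\varsigma$, and at most $e+2\|\tau\|$ otherwise. If $\|\tau\|\le4e$, the loss is thus at most $9e$. If $\|\tau\|>4e$, then
\[
\varsigma\ip\tau u\ge\|\hat\tau_\pm\|-e\ge\|\tau\|-2e\ge\|\tau\|/2,
\]
so a wrong sign implies $|\hat\lambda-\ip\tau u^3|\ge(\|\tau\|/2)^3$. In all cases,
\[
\|\hat\tau-\tau\|\le9e+4\,|\hat\lambda-\ip\tau u^3|^{1/3}.
\]
Theorem~\ref{thm:minimax}, with $D$ of order $N$, gives the first upper bound. If $\|\tau\|\ge s_0$, Chebyshev's inequality shows that the event of a wrong sign with $\|\tau\|>4e$ has probability $O(1/N)$. The risk is then at most $9\,\E e+O(1/N)$, which gives the second.

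\emph{Lower bound.} The signed loss is at least $d_\pm$, so Theorem~\ref{thm:minimax} gives the term $N^{-\beta/(4\beta+d)}$. For the other term, use \eqref{eq:hard} with the constant functions $\theta=\pm\varepsilon$. Relative to fair signs, the time-$T$ outcomes $y_1,\dots,y_B$ of a block have density
\[
\E\prod_{i=1}^B\{1\pm\varepsilon y_i(Z_i-p)\}.
\]
The terms of even degree in $\varepsilon$ agree for the two signs, and the linear term is zero. The two densities therefore differ by $O(\varepsilon^3)$, and both are at least $2^{-B}$. The divergence between the two blinded laws is $O(N\varepsilon^6)$. Take $\varepsilon=c_0N^{-1/6}$ with $c_0$ small. Pinsker's inequality and Le Cam's two-point bound give a risk of at least $cN^{-1/6}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{proof}
(a) Every assignment is compatible with the same number of partitions. Hence $(A_{[N]},\mathcal G)$ is uniform over compatible pairs, independently of the covariates and potential outcomes. Given $\mathcal G$, the assignment is uniform over the allocations with the prescribed counts in every block. Under the sharp null this remains true given $W_{[N]}$. The scores are fixed under this conditioning, and $A_{[N]}$ and $\tilde A_{[N]}$ have the same conditional law. Thus $\PP(p_{\mathcal G}\le\alpha\mid W_{[N]},\mathcal G)\le\alpha$.

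(b) Put $s^\circ(w,a)=s(w,a)-\sum_b\pi_bs(w,b)$ and $\tilde s(w,a)=s^\circ(w,a)-\E s^\circ(W,a)$. Define
\[
U(a_{[N]})=N^{-1/2}\sum_i\tilde s(W_i,a_i),\qquad\sigma^2=\sum_a\pi_a\E\tilde s(W,a)^2>0 .
\]
Cohort sizes are fixed, so replacing $s$ by $\tilde s$ shifts the statistic by an amount that does not depend on the assignment.

Work under the null and condition on $(W_{[N]},\mathcal G)$. Under within-block permutation, $\sqrt N\,U(\tilde A_{[N]})$ is a sum of $N/B$ independent, bounded, centered terms. Their conditional variances are i.i.d.\ across blocks with mean $B\sigma^2$, because $\E\tilde s(W,a)=0$ for every $a$. By the law of large numbers and Lindeberg's theorem, the conditional law of $U(\tilde A_{[N]})$ converges in probability to $N(0,\sigma^2)$.

Under complete randomization, $U(\tilde A_{[N]})$ has conditional mean zero and conditional variance tending to $\sigma^2$. A permutation statistic with bounded scores and variance of order $N$ is asymptotically normal \citep{hoeffding1951}. Hence $p^*=1-\Phi\{U(A_{[N]})/\sigma\}+o_p(1)$.

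Finally, under within-block permutation, the conditional variance of $N^{-1/2}\sum_i\{\hat s_i(\tilde A_i)-s(W_i,\tilde A_i)\}$ is at most
\[
\frac BN\sum_{i,a}\{\hat s_i(a)-s(W_i,a)\}^2=o_p(1).
\]
This sum therefore equals its conditional mean up to $o_p(1)$, at both $\tilde A_{[N]}$ and $A_{[N]}$. The mean cancels in the comparison that defines $p_{\mathcal G}$. Thus $p_{\mathcal G}=1-\Phi\{U(A_{[N]})/\sigma\}+o_p(1)$ as well.

The partition is drawn by the same rule under the null and the alternative, so adjoining it preserves contiguity. The convergence $p_{\mathcal G}-p^*\to0$ therefore holds under every contiguous sequence.
\end{proof}

\end{document}
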